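# Test-time collective prediction needs long discussions or exponentially large datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents hold private datasets and want to predict the label of one test point after a brief discussion. We ask whether such a discussion can replace pooling the data. Our main result is that, in general, it cannot unless the datasets are exponentially large. Suppose two agents have examples in $\{0,1\}^d$, labeled without noise by the same sparse linear classifier. Every interactive mechanism that reliably beats guessing needs either $d^{\Omega(1)}$ bits of discussion or $\exp(d^{\Omega(1)})$ examples per agent. This holds even if the agents may also report confidence weights of unlimited precision. We then determine what is possible with arbitrarily large datasets. A discussion of bounded length can compete with a convex regression class, for all data distributions, if and only if the class is online learnable. In that case a weighted average of independently trained models already succeeds.

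## 1 Introduction

Organizations that serve different populations often face the same prediction task but cannot merge their records. Joint training is one remedy, though it requires coordination long before any prediction is needed.

Mendler-Dünner, Guo, Bates and Jordan (2021) proposed to postpone all cooperation until test time. Each agent trains alone. When a test point arrives, the agents confer like a panel of experts and settle on a weighted average of their opinions. The hope is that a short exchange reveals who knows most about this particular point. Their analysis identifies the limiting weights of a DeGroot consensus rule when every agent has a growing amount of data near the test point.

This leaves open how much such an exchange can achieve with finite data. There are reasons for optimism. The agents need to produce only one number, and if each knew its own covariate density, comparing the densities at the test point would identify the right expert. Any obstacle must therefore come from limited data and limited communication together.

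### 1.1 Our work

We study all mechanisms in which the agents train in any way, exchange $B$ bits over any number of rounds, and finish with a weighted average. The final weights may be arbitrary real numbers.

Our main result, Theorem 3.3, concerns noiseless linear classification in $d$ dimensions with two agents and $n$ examples each. Unless
$$B^3\,\mathrm{polylog}(nB)\ \ge\ d,$$
every mechanism is essentially guessing on some instance. Pooled data solve the task with $\tilde O(d)$ examples, and $2^{O(d)}$ examples solve it without discussion. With polynomially many examples, then, predicting a single label requires communication polynomial in the size of a training set that would solve the whole task. A version of the bound holds for every class of classifiers, in terms of its dual VC dimension.

The proof builds two hierarchical mixtures that share most of their structure at every scale, although neither agent knows which parts are shared. The main technical step is a smoothing inequality on trees that does not depend on the sample size.

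Our second result, Theorem 4.2, places no limit on the amount of data. It shows that collective prediction can compete with pooling exactly for online learnable classes, and that discussion does not enlarge this family. The mechanism for these classes handles any number of agents, with arbitrary differences in their covariates and labels.

### 1.2 Related work

Fan et al. (2023) extend consensus finding to training with shared unlabeled data, and Afonin and Karimireddy (2022) analyze distillation between kernel learners. Hu et al. (2026) study test-time collaboration among agents who observe different views of the test point. Agreement protocols reach consensus with dimension-free communication (Aaronson, 2005; Collina et al., 2025). Our lower bound limits the accuracy of any such consensus when the agents differ in their training sets.

In multiple-source adaptation, Mansour et al. (2008) weight each model by the density of its source. Cortes et al. (2021) replace the densities with a source classifier trained on pooled covariates. Section 4 uses neither accurate density estimates nor pooled covariates.

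Balcan et al. (2012) and Kane et al. (2019) study the communication needed to output a whole classifier. Trade-offs between communication and sample size are known for sparse estimation (Shamir, 2014; Braverman et al., 2016), but those problems become easy once an agent has polynomially many examples. Exponential trade-offs are known when examples are compressed one at a time or processed with little memory (Steinhardt et al., 2016; Raz, 2016). Our agents may process their entire datasets without restriction. We know of no earlier exponential lower bound for interactive prediction of a single label in this setting.

We borrow several techniques. The direct-sum argument and the Z-lemma are due to Bar-Yossef et al. (2004), and their combination with Poincaré-type inequalities to Andoni et al. (2010). Section 4 uses the rank of Shelah (1978) and its connection with thresholds (Hodges, 1981; Jung et al., 2020). It also uses the optimality condition for mixture likelihoods (Lindsay, 1983), and the fact that accuracy can improve substantially at only a few levels of complexity (Błasiok et al., 2024; Dwork and Tankala, 2025). Our use of Ramsey's theorem follows Alon et al. (2019).

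## 2 Preliminaries

There are $K$ agents. Agent $k$ holds $n$ independent draws from an unknown distribution $\mathcal P_k$ on $\mathcal X\times[0,1]$, where $\mathcal X$ is countable. The test pair $(x',y')$ is a fresh draw from $\frac1K\sum_k\mathcal P_k$. Nobody is told which agent's distribution produced it. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Mechanisms with discussion

In a *$B$-bit mechanism*, all agents see $x'$ and a shared random seed. They take turns writing a total of $B$ bits on a public board. Agent $k$ then reports an opinion $f_k\in[0,1]$ and a weight $w_k>0$. These may depend arbitrarily on its data, $x'$, the seed and the board. The collective prediction is
$$p^*=\frac{\sum_k w_kf_k}{\sum_k w_k}.$$
Its *risk* is $\mathbb E(y'-p^*)^2$, averaged over the training data, the test pair and the seed. A *$B$-bit classifier* has the same discussion, but its answer is the last bit on the board.

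For example, two-agent DeGroot aggregation is a $2b$-bit mechanism whenever the models have $b$-bit descriptions. The agents exchange models, compute their trust scores $\tau_{12}$ and $\tau_{21}$ locally, and report the weights $1/\tau_{12}$ and $1/\tau_{21}$.

### 2.2 Online learnability

Fix a nonempty class $\mathcal F\subseteq[0,1]^{\mathcal X}$ and a scale $\alpha>0$. The *rank* of $A\subseteq\mathcal X$ is defined recursively. The empty set has rank $-1$, and nonempty sets have rank at least $0$. A set $A$ has rank at least $r+1$ if, for some $f\in\mathcal F$ and $t\in\mathbb R$, both $A\cap\{f\le t\}$ and $A\cap\{f\ge t+\alpha\}$ have rank at least $r$. Write $D(\alpha)$ for the rank of $\mathcal X$.

Exchanging the roles of points and functions gives the sequential fat-shattering dimension. A class is *online learnable* exactly when this dimension is finite at every scale. Its Rademacher complexity then tends to zero uniformly over samples (Rakhlin et al., 2015). By Lemma A.1, online learnability is also equivalent to $D(\alpha)<\infty$ for all $\alpha$.

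## 3 A lower bound for collective test-time prediction

We construct two covariate distributions that differ visibly in one coordinate, and show that a short discussion cannot tell which of them produced the test point.

### 3.1 Two hierarchical populations

Fix positive integers $m,q,\ell$ and a number $0<\delta\le1/\ell$. Divide $mq$ coordinates into $m$ blocks of size $q$. Independently for each block, take a complete binary tree of depth $\ell$ and draw:

- an offset $\Theta$, uniform on $(\mathbb R/2\pi\mathbb Z)^q$;
- an increment $Z_e\sim\mathcal N(0,I_q/\ell)$ for each edge $e$;
- for each agent $k\in\{1,2\}$ and each edge, independently, a copy $Z_e^k$ that equals $Z_e$ with probability $1-\delta$ and is otherwise redrawn from $\mathcal N(0,I_q/\ell)$.

Also draw a uniform coordinate $J\in[mq]$. These choices define two distributions $Q_1,Q_2$ on $\{0,1\}^{mq}$. To sample from $Q_k$, choose an independent uniform leaf in every block and form the vector of angles
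$$\Theta+\sum_{e\text{ on the path to the leaf}}Z^k_e+\mathcal N(0,I_q)\pmod{2\pi}.$$
If $k=2$, add $\pi$ to coordinate $J$. Finally, replace each angle $\vartheta$ by the bit $\mathbf 1\{\cos\vartheta>0\}$.

### 3.2 Basic properties

With pooled data, the special coordinate is typically easy to detect.

**Proposition 3.1 (One coordinate is informative).** *There is an absolute constant $c_0>0$ such that*
$$\mathbb E\Big[\big(Q_1(x_J=1)-Q_2(x_J=1)\big)\mathbf 1\{\cos\Theta_J>0\}\Big]=c_0.$$

The difficulty for separate agents comes from the redrawn edges. They create small discrepancies in every coordinate, which together mask the one large discrepancy. Averaging over the shared part of the tree would remove them, but neither agent knows that part. Restricting attention to a subtree reproduces the problem one level down. The regress ends only at the leaves, and the agents almost never sample the same leaf.

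**Proposition 3.2 (The source of the test point is hidden).** *Draw $(Q_1,Q_2)$ as above and give agent $k$ a sample of size $n$ from $Q_k$. For any $B$-bit classifier, the overall probabilities of answering $1$ when $x'\sim Q_1$ and when $x'\sim Q_2$ differ by at most*
$$C\left(\sqrt{\frac Bm}+\frac1\delta\sqrt{\frac\ell q}+m\ell\delta+mn^22^{-\ell}\right).$$
*In particular, for $B\ge1$ and $\gamma\in(0,1)$, the difference can be made at most $\gamma$ with $mq\le CB^3\gamma^{-10}\log^3(2nB/\gamma)$.*

The sample size appears only in the last term, which bounds the chance that a leaf is sampled twice.

### 3.3 The trade-off between data and discussion

Combining independent copies of the construction makes the two populations linearly separable.

**Theorem 3.3 (Short discussions need exponentially many examples).** *Let $n,B\ge1$, $\varepsilon\in(0,1/2)$ and $L=\log(2nB/\varepsilon)$. Suppose that*
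$$d\ \ge\ C\,B^3L^{17}\varepsilon^{-10}.$$
*For every two-agent $B$-bit mechanism on $\{0,1\}^d$ with $n$ examples per agent, there are distributions $\mathcal P_1,\mathcal P_2$ such that:*

1. *all labels are given, without noise, by one linear classifier with at most $CL$ nonzero coefficients, each equal to $\pm1$;*
2. *the mechanism has risk at least $1/4-\varepsilon$.*

The constant prediction $1/2$ has risk $1/4$. For large $d$, for instance, $\exp(d^{1/40})$ examples and $d^{1/10}$ bits cannot improve on it by more than $d^{-1/50}$. With polynomially many examples, a constant improvement requires $\tilde\Omega(d^{1/3})$ bits.

Both thresholds are correct up to the power of $d$. One agent can send $\tilde O(d/\varepsilon)$ examples to the other, who fits a consistent classifier. Alternatively, with $O(2^d/\varepsilon^2)$ examples each, the agents can use their empirical frequencies of $x'$ as weights. Both methods have risk $O(\varepsilon)$.

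The obstacle also applies to other classes. The *dual VC dimension* of $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is the largest $d$ for which some $d$ members of $\mathcal H$ jointly take all $2^d$ possible values.

**Corollary 3.4 (Arbitrary classes).** *Suppose $\mathcal H$ has dual VC dimension at least $d$, and $n,B\ge1$ satisfy $B\log(2nB)\le cd^{1/3}$. For every two-agent $B$-bit classifier, there are distributions on which its misclassification probability exceeds that of some $h\in\mathcal H$ by at least $c$.*

## 4 Collective prediction with large samples

We now allow any sample size that does not depend on the distributions. The *excess risk* of a mechanism is its risk minus $\inf_{f\in\operatorname{conv}\mathcal F}\mathbb E(y'-f(x'))^2$. The benchmark is thus the best fixed ensemble of models from $\mathcal F$ for the pooled population.

### 4.1 Weights that stand in for densities

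Let $\mathcal F$ be online learnable, and fix $\eta\in(0,1/8]$ and an integer $M\ge1$. Let $\mathcal G_M$ consist of the functions $\Gamma(f_1,\dots,f_M)$, where $f_l\in\mathcal F$ and $\Gamma:[0,1]^M\to[0,1]$ is $M$-Lipschitz in the supremum norm. Put $\alpha=\eta/(4M)$ and $\lambda=1/\alpha$.

For a nonempty set $A$ and $f\in\mathcal F$, let $v(A,f)$ be the least multiple $v$ of $\alpha$ for which $A\cap\{f\le v\}$ has the same rank as $A$, capped at $1$. Then both $A\cap\{f\le v-\alpha\}$ and $A\cap\{f\ge v+\alpha\}$ have smaller rank than $A$.

The constant $1$ is a *cell* of depth $0$. If $\chi$ is a nonzero cell of depth $j$ with support $A$, and $f\in\mathcal F$, then
$$\chi\cdot\operatorname{clip}\!\left(\frac{\pm(f-v(A,f))-\alpha}{\alpha}\right)\tag{1}$$
are cells of depth $j+1$, where clip truncates to $[0,1]$. Each step lowers the rank of the support, so nonzero cells have depth at most $D(\alpha)$. The dictionary $\Psi_M$ contains $0$ and the functions $\lambda^j\chi$, for cells $\chi$ of depth $j$.

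Given an i.i.d. sample $(x_j,y_j)_{j\le n}$, put $\hat\mu=\frac1n\sum_jy_j\delta_{x_j}$ and $\mu=\mathbb E\hat\mu$, and write $|\mu|$ for total mass. A *fit* is a function $w=\eta+|\hat\mu|u$, where $u$ is a convex combination of at most $n+1$ members of $\Psi_M$, such that
$$\int\frac\psi w\,d\hat\mu\le1+\eta\qquad\text{for all }\psi\in\Psi_M.\tag{2}$$
One is obtained by maximizing $\int\log w\,d\hat\mu$ to sufficient accuracy. Call a fit *valid* if $|\hat\mu|\le|\mu|+\eta$ and $\int(\psi/w)\,d\mu\le1+2\eta$ for all $\psi\in\Psi_M$.

**Proposition 4.1 (Change of measure).** *A fit always exists. For $n$ large enough, independently of $\mu$, it is valid with probability at least $1-\eta$. If $w,w'$ are valid fits for $\mu,\mu'$, then*
$$\int g\,\frac{w}{w'}\,d\mu'\le\int g\,d\mu+12\eta\qquad\text{for all }g\in\mathcal G_M.$$

### 4.2 Algorithm and characterization

The mechanism uses complexity levels $M_1\le\dots\le M_T$ and sample sizes $n_1,\dots,n_T$. These are specified in the proof and depend only on $\mathcal F$, $K$ and $\eta$.

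> **Algorithm 1: Likelihood-weighted averaging**
>
> 1. Draw $t\in[T]$ uniformly from the shared seed.
> 2. Using $\Psi_{M_t}$ and its first $n_t$ examples, agent $k$ computes a fit $w_{k,1}$ to $(x_j,y_j)_j$ and a fit $w_{k,0}$ to $(x_j,1-y_j)_j$.
> 3. At $x'$, it reports $w_k=w_{k,0}(x')+w_{k,1}(x')$ and $f_k=w_{k,1}(x')/w_k$.
> 4. Return $p^*=\sum_kw_kf_k/\sum_kw_k$.

**Theorem 4.2 (Collective prediction is equivalent to online learning).** *The following are equivalent.*

- *(a) $\mathcal F$ is online learnable.*
- *(b) For every $K$ and $\varepsilon>0$, there are $n$ and a $0$-bit mechanism with excess risk at most $\varepsilon$ for all $\mathcal P_1,\dots,\mathcal P_K$.*
- *(c) For every $\varepsilon>0$, there are $n$, $B$ and a two-agent $B$-bit mechanism with excess risk at most $\varepsilon$ for all $\mathcal P_1,\mathcal P_2$.*

Thus norm-bounded regression with a bounded kernel can be done collectively. Monotone regression on the rationals cannot, for any fixed amounts of data and discussion, although it is easy with pooled data.

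## 5 Discussion

A short discussion is not a general substitute for pooling. A guarantee at moderate sample sizes must rely on a restricted model class, on assumptions about the populations, or on additional shared information. Our lower bound does not apply when the agents share a large batch of unlabeled points, exchange dense $d$-dimensional models, or send their own training points to one another as queries.

Two quantitative questions remain. We have not determined the best exponents in Theorem 3.3. The sample size in Theorem 4.2 comes from an iterated construction and is very large, so that theorem should be read as a characterization rather than a practical method.

## Appendix A: Proofs

### Proof of Proposition 3.1

Let $s(\vartheta)=\operatorname{sign}(\cos\vartheta)$ and $N\sim\mathcal N(0,2)$. Given the offsets and $J$, the expected difference of the two probabilities is $\mathbb E_N\,s(\Theta_J+N)$. Multiply by $(1+s(\Theta_J))/2$ and average. The result is $c_0=\frac12\sum_{j\in\mathbb Z}|\hat s(j)|^2e^{-j^2}>0$, where $\hat s(j)$ are the Fourier coefficients of $s$. ∎

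### Proof of Proposition 3.2

We let the agents see the angles themselves, which can only help them. Write $\Pi\in\{0,1\}^B$ for the final board.

**Step 1: a reference experiment.** In each block, draw a uniform angle vector $x'$, a uniform *test leaf*, and the increments on the *test path* leading to it. Let $V$ consist of these variables for all blocks, together with the seed.

Independently, draw $\xi\sim\mathcal N(0,I_q)$ and the increments $Z_e$ off the test path. Write $\Lambda_b$ for these variables in block $b$, and set
$$\Theta=x'+\xi-\sum_{e\text{ on the test path}}Z_e.$$
The agents' copies of the increments are never redrawn on the test path. They are always redrawn on other edges ending at a leaf, and redrawn with probability $\delta$ elsewhere. Training points use uniform leaves other than the test leaf, and no $\pi$ is added.

Compare this with the actual experiment with $x'\sim Q_1$. There, condition on two events: no edge of a test path is redrawn, and the $2n+1$ sampled leaves in each block are distinct. Since $\Theta$ is uniform, $x'$ is uniform and independent of the increments and of its own noise, which we call $-\xi$. Each training leaf is used once, so the increment on its last edge is a fresh Gaussian. The data therefore have the same law as in the reference experiment conditioned on distinct leaves, with $\pi$ added to coordinate $J$ of agent 2's points.

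Removing the conditioning costs at most
$$2m\ell\delta+2m(2n+1)^22^{-\ell}\tag{3}$$
in total variation. For $x'\sim Q_2$, absorb $\pi$ into $\Theta_J$. The same statement then holds with agent 1's points shifted instead. It remains to show that shifting either agent's points barely changes the law of $\Pi$ in the reference experiment.

**Step 2: most blocks reveal little information.** Let $X_b^k$ be block $b$ of agent $k$'s sample. Given $(V,\Lambda)$, these $2m$ variables are independent. Hence the mutual informations $I_b=I(\Pi;X_b^1,X_b^2\mid V,\Lambda)$, in nats, satisfy $\sum_bI_b\le B$.

Fix $b$, put $W=(V,(\Lambda_{b'})_{b'\ne b})$, and define the unit vector
$$u(s,t)=\Big(\sqrt{\Pr(\Pi=\tau\mid W,\,X_b^1=s,\,X_b^2=t)}\Big)_{\tau\in\{0,1\}^B}.$$
It is defined for all $s,t$ by running the protocol with the other blocks drawn given $W$. Let $U=u(X_b^1,X_b^2)$ and $\Phi=\mathbb E[U\mid W,\Lambda_b]$. We write $|\cdot|$ for the Euclidean norm.

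Conditional means minimize squared error, and $|\sqrt P-\sqrt{P'}|^2\le\mathrm{KL}(P\|P')$. Therefore
$$\mathbb E|U-\Phi|^2\le I_b.\tag{4}$$

Given $W$, the two agents' other blocks are independent. Since the inputs producing a given board form a rectangle, $u(s,t)_\tau^2=a_\tau(s)b_\tau(t)$ for some nonnegative functions $a_\tau,b_\tau$. Expanding squares and using $a_\tau(s)+a_\tau(s')\ge2\sqrt{a_\tau(s)a_\tau(s')}$ gives the Z-lemma:
$$|u(s,t)-u(s,t')|^2+|u(s',t)-u(s',t')|^2\le2|u(s,t)-u(s',t')|^2.\tag{5}$$

**Step 3: smoothing on the tree.** Fix $W$, and let $\partial_i$ denote differentiation in $\xi_i$. We claim that
$$\sum_{i=1}^q\mathbb E|\partial_i\Phi|^2\le\frac{4\ell}{\delta^2}.\tag{6}$$

For edges off the test path, the pairs $Y_e=(Z_e^1,Z_e^2)$ are independent. Let $\varphi(\xi,Y)$ be the average of $U$ over the training leaves and the final Gaussian noise. That noise makes $\varphi$ smooth, with bounded derivatives. Also $|\varphi|\le1$ and $\partial_i\Phi=\mathbb E[\partial_i\varphi\mid\xi,Z]$.

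For a function $g(\xi,Y)$, write $g=\sum_Sg_S$ for its orthogonal decomposition in the variables $Y_e$ (Efron and Stein, 1981):
$$g_S=\prod_{e\in S}(1-\mathbb E_e)\prod_{e\notin S}\mathbb E_e\,g.$$
Here $\mathbb E_e$ averages over $Y_e$. The $L^2$ norm $\|\cdot\|$ also averages over $\xi$.

*Large sets are damped.* Consider an edge with redraw probability $\delta$, and let $h(Z_e)$ have mean zero. With probability $(1-\delta)^2$ the two copies agree, and then $\mathbb E[h\mid Y_e]=h(Z_e^1)$. Otherwise they are independent Gaussians, and
$$\mathbb E[h\mid Y_e]=\frac{1-\delta}{2-\delta}\big(h(Z_e^1)+h(Z_e^2)\big).$$
It follows that
$$\|\mathbb E[h\mid Y_e]\|^2=(1-\delta)^2\,\frac{2+\delta}{2-\delta}\,\|h\|^2\le(1-\delta)\|h\|^2.$$
By adjointness, conditioning on $Z_e$ contracts mean-zero functions of $Y_e$ by the same factor. On an edge ending at a leaf, it sends them to zero. Conditioning on $Z$ is the tensor product of these operators, and it keeps different components orthogonal. Thus
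$$\|\partial_i\Phi\|^2\le\sum_S(1-\delta)^{|S|}\,\|(\partial_i\varphi)_S\|^2,\tag{7}$$
where the sum is over sets $S$ containing no edge that ends at a leaf.

*Small sets can be bypassed.* Fix such an $S$. Take the connected component of the root formed by $S$ and the test path, and let $\mathcal C(S)$ be the set of edges leaving it. The only leaf of the tree in this component is the test leaf. If the component has $r$ edges, it therefore has $r$ internal vertices, and
$$|\mathcal C(S)|=2r-r\le|S|+\ell.$$
The path to every other leaf crosses $\mathcal C(S)$ exactly once, and $\mathcal C(S)$ is disjoint from $S$ and from the test path.

Increasing $\xi_i$ consequently has the same effect on all training points as increasing both $Z^1_{e,i}$ and $Z^2_{e,i}$ on every $e\in\mathcal C(S)$. If $D_{e,i}$ denotes the sum of these two partial derivatives, then
$$\partial_i\varphi=\sum_{e\in\mathcal C(S)}D_{e,i}\varphi.\tag{8}$$

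Define $\sigma_e=\ell Z_e^1$ when the two copies agree, and $\sigma_e=\ell(Z_e^1+Z_e^2)$ otherwise. Its coordinates have mean zero, are uncorrelated, and have variance at most $2\ell$. Gaussian integration by parts in each of the two cases gives $\mathbb E_eD_{e,i}\varphi=\mathbb E_e[\sigma_{e,i}\varphi]$. For $e\notin S$, this yields
$$(D_{e,i}\varphi)_S=\mathbb E_e[\sigma_{e,i}\,\varphi_{S\cup\{e\}}].$$
By Bessel's inequality, $\sum_i\|(D_{e,i}\varphi)_S\|^2\le2\ell\|\varphi_{S\cup\{e\}}\|^2$. With (8) and Cauchy–Schwarz,
$$\sum_i\|(\partial_i\varphi)_S\|^2\le2\ell(|S|+\ell)\sum_{e\in\mathcal C(S)}\|\varphi_{S\cup\{e\}}\|^2.$$

Substitute this in (7). A set of size $r+1$ arises as $S\cup\{e\}$ at most $r+1$ times, and $\sum_S\|\varphi_S\|^2\le1$. Since $\ell\le1/\delta$,
$$\sum_i\|\partial_i\Phi\|^2\le2\ell\max_{r\ge0}\,(1-\delta)^r(r+\ell)(r+1)\le\frac{2\ell}{\delta^2}\max_{z\ge0}e^{-z}(1+z)^2\le\frac{4\ell}{\delta^2}.$$
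This proves (6).

**Step 4: conclusion.** Suppose $J$ is coordinate $i$ of block $b$, with basis vector $\mathbf e_i$. Adding $\pi$ to that coordinate for *both* agents amounts to replacing $\xi$ by $\xi+\pi\mathbf e_i$. For $g\ge0$, a Gaussian change of measure and Cauchy–Schwarz give
$$\mathbb Eg(\xi+t\mathbf e_i)\le e^{t^2/2}\big(\mathbb Eg(\xi)^2\big)^{1/2}.$$
Apply this to $|U-\Phi|$ at $t=0$ and $t=\pi$, and to $|\partial_i\Phi|$ for $0\le t\le\pi$. By (4),
$$\mathbb E|U(\xi+\pi\mathbf e_i)-U(\xi)|\le C\Big(\sqrt{I_b}+\sqrt{\mathbb E|\partial_i\Phi|^2}\Big).$$

By (5) and its symmetric version, shifting only one agent's points costs at most a further factor $\sqrt2$. Total variation is at most $|\sqrt P-\sqrt{P'}|$. Averaging over $b$ and $i$, the law of $\Pi$ changes by at most
$$C\Big(\sqrt{B/m}+\delta^{-1}\sqrt{\ell/q}\Big).$$
Together with (3), this proves the bound.

For the last assertion, choose in order, with suitable constants, $m\asymp B/\gamma^2$, $\ell\asymp\log(2nB/\gamma)$, $\delta\asymp\gamma/(m\ell)$ and $q\asymp\ell/(\delta\gamma)^2$. ∎

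### Proof of Theorem 3.3

Let $r=\lceil C_1L\rceil$, $B'=B+\lceil C_2L\rceil$ and $\gamma=\varepsilon/(2r)$. Take $r$ independent copies of the construction, with the parameters that Proposition 3.2 gives for $B'$ and $\gamma$. Let $\bar Q_k$ be the product of the $r$ distributions for agent $k$. The dimension used is
$$d_1=O(B'^3L^{14}\varepsilon^{-10})=O(B^3L^{17}\varepsilon^{-10}).$$
Pad the remaining coordinates with zeros. Give agent 1 the label $1$ and agent 2 the label $0$.

*Products remain hard.* Change the source of the test point from agent 1 to agent 2, one copy at a time. At each step, all data in the other copies can be generated from the shared seed, so Proposition 3.2 applies. The acceptance probabilities of any $B'$-bit classifier under the two sources thus differ by at most $r\gamma=\varepsilon/2$.

*Real weights add little.* Draw a shared uniform $z\in[0,1]$. Then $p^*\ge z$ exactly when
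$$w_1(f_1-z)\ge w_2(z-f_2).$$
Given the public information, each side takes one of at most $2^{nd_1}$ known values. Replacing these by their positions in the combined sorted list reduces the question to comparing two $(nd_1+1)$-bit integers.

With shared randomness, two $N$-bit integers can be compared with error $\varepsilon/4$ using $O(\log(N/\varepsilon))$ bits (Nisan, 1993). Here that cost is $O(L+\log C_1+\log C_2)$, which fits within $B'-B$ once $C_2$ is large. So a $B'$-bit classifier simulates a coin with bias $p^*$ up to error $\varepsilon/4$. Writing $\mathbb E_k$ for expectation when the test point comes from agent $k$, we obtain
$$\mathbb E_1p^*-\mathbb E_2p^*\le\varepsilon$$
on average over the construction.

*The populations are separable.* Let $J_j$ be the special coordinate of copy $j$, and let $\Delta_j$ be its mean under $\bar Q_1$ minus its mean under $\bar Q_2$. By Proposition 3.1 and Hoeffding's inequality, the event $G=\{\sum_j|\Delta_j|\ge c_0r/2\}$ fails with probability at most $e^{-c_0^2r/2}$.

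On $G$, let $h$ threshold $\sum_j\operatorname{sign}(\Delta_j)x_{J_j}$ halfway between its two means. The summands are independent under each $\bar Q_k$, so $h$ errs with probability at most $e^{-c_0^2r/8}$ under each. Condition $\bar Q_1$ on $h=1$ and $\bar Q_2$ on $h=0$. All labels are now given by $h$, and each $\mathbb E_kp^*$ changes by at most $(2n+1)e^{-c_0^2r/8}$.

For large $C_1$, averaging shows that some such instance has $\mathbb E_1p^*-\mathbb E_2p^*\le2\varepsilon$. By convexity, its risk is
$$\tfrac12\mathbb E_1(1-p^*)^2+\tfrac12\mathbb E_2(p^*)^2\ge\tfrac14\big(1-\mathbb E_1p^*+\mathbb E_2p^*\big)^2\ge\tfrac14-\varepsilon.\qquad∎$$

### Proof of Corollary 3.4

Identify a subset of $\mathcal X$ with $\{0,1\}^d$ so that every coordinate is the restriction of a member of $\mathcal H$. Use one copy of the construction, with $\gamma=c_0/2$ and labels $1$ and $0$ as above. By Proposition 3.2, the classifier has average error at least $1/2-c_0/4$.

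Compare it with $x_J$ if $\cos\Theta_J>0$, and otherwise with the next of the $mq$ coordinates in cyclic order. The latter has average error $1/2$ by symmetry. By Proposition 3.1, the comparator has average error $1/2-c_0/2$. ∎

### Proof of Proposition 4.1

If $\hat\mu=0$, condition (2) is trivial. Otherwise maximize $\int\log(\eta+|\hat\mu|u)\,d\hat\mu$ over the closed convex hull of $\Psi_M$ restricted to the sample. This set is compact. At a maximizer, differentiating toward any $\psi\in\Psi_M$ gives
$$\int\frac\psi w\,d\hat\mu\le\int\frac uw\,d\hat\mu\le1.$$
A sufficiently close finite convex combination satisfies (2). Carathéodory's theorem reduces it to $n+1$ terms.

Each cell is a product of at most $D(\alpha)$ factors, each a Lipschitz function of some $f-v$ with $f\in\mathcal F$ and $v\in[0,1]$. Convex hulls preserve Rademacher complexity. Applying a fixed $\kappa$-Lipschitz function to members of finitely many classes gives complexity at most $\sqrt2\kappa$ times the sum of their complexities (Maurer, 2016). So the bounded class
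$$(x,y)\mapsto\frac{y\,\psi(x)}{\eta+u(x)},\qquad\psi\in\Psi_M,\ u\in\operatorname{conv}\Psi_M,$$
has uniformly vanishing Rademacher complexity. Since $0\in\Psi_M$, it includes $y\psi/w$ for every fit $w$. Uniform convergence gives validity.

Now let $g=\Gamma(f_1,\dots,f_M)$. For a nonzero $\psi\in\Psi_M$ with support $A$, put $g_\psi=\Gamma(v(A,f_1),\dots,v(A,f_M))$. Wherever every $|f_l-v(A,f_l)|\le2\alpha$, we have $|g-g_\psi|\le\eta/2$. Elsewhere, one of the $2M$ factors in (1) equals $1$. Hence
$$\psi g\le(g_\psi+\eta/2)\psi+\lambda^{-1}\sum_{l=1}^{2M}\psi_l$$
for some $\psi_l\in\Psi_M$. Validity of $w'$ gives
$$\int\frac{\psi g}{w'}\,d\mu'\le(1+2\eta)(g_\psi+\eta)\le g_\psi+4\eta.$$
The same argument, for $1-g$ and $w$, gives $\int\psi(1-g)/w\,d\mu\le1-g_\psi+4\eta$.

Write $w$ as a nonnegative combination of nonzero members of $\Psi_M$, with total coefficient at most $|\mu|+2\eta$. Summing both inequalities with these coefficients yields
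$$\int g\frac w{w'}\,d\mu'+\int(1-g)\,d\mu\le(|\mu|+2\eta)(1+8\eta)\le|\mu|+12\eta.\qquad∎$$

### Proof of Theorem 4.2

Clearly (b) implies (c). For the other implications we need a real-valued form of the connection between rank and thresholds, which we prove for completeness.

**Lemma A.1.** *The following are equivalent.*

1. *$\mathcal F$ is not online learnable.*
2. *$D(\alpha)=\infty$ for some $\alpha>0$.*
3. *There is $a>0$ with the following property. For all $N$ and $\eta>0$, there are $u,v\in[0,1]$ with $|u-v|\ge a$, points $z_1,\dots,z_N$ and functions $f_0,\dots,f_N\in\mathcal F$, such that $f_j(z_i)$ is within $\eta$ of $v$ for $i>j$ and within $\eta$ of $u$ for $i\le j$.*

*Proof.* Property 3 is symmetric in points and functions, after reindexing. It therefore suffices to show that it is equivalent to property 2. Repeated bisection shows that property 3 implies $D(a/2)=\infty$.

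For the converse, let $\mathrm{rk}_{\mathcal G}$ denote rank at scale $\alpha$ using only functions in $\mathcal G$. On nonempty sets,
$$\mathrm{rk}_{\mathcal G\cup\mathcal G'}\le\mathrm{rk}_{\mathcal G}+\mathrm{rk}_{\mathcal G'}.$$
This follows by induction: if $\mathrm{rk}_{\mathcal G}$ is finite, a split by a member of $\mathcal G$ lowers it on at least one side, and likewise for $\mathcal G'$.

Partition $[0,1]$ into $s=\lceil4/\alpha\rceil$ equal intervals. Suppose $\mathrm{rk}_{\mathcal G}(A)\ge s(r+1)$ with $r\ge0$, and pick $z\in A$. For some interval $I$, the subclass $\mathcal G'=\{f\in\mathcal G:f(z)\in I\}$ has rank at least $r+1$ on $A$. Pick $f\in\mathcal G'$ witnessing this. On one side $A'$ of its split, $f$ stays at distance at least $3\alpha/8$ from $I$, and $\mathrm{rk}_{\mathcal G'}(A')\ge r$. Continue with $(A',\mathcal G')$.

This produces arbitrarily long sequences $(z_i,f_i,I_i)$. Pass to a subsequence with a common interval $I$. Then $f_j(z_i)\in I$ for $i\le j$, while $f_j(z_i)$ is at least $3\alpha/8$ away from $I$ for $i>j$. By Ramsey's theorem, on a further subsequence the values for $i<j$ are constant to within $\eta$, and so are those for $i>j$. Take functions and points from alternate indices. ∎

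**(a) implies (b).** Set $M_1=1$, and let $n_t$ be the sample size in Proposition 4.1 for $M_t$. Every fit at level $t$ is bounded, is at least $\eta$, and is a Lipschitz function of boundedly many members of $\mathcal F$. All these bounds are independent of the data.

We can therefore choose $M_{t+1}\ge M_t$ so that $\mathcal G_{M_{t+1}}$ contains $\operatorname{clip}(\beta+s\theta)$ for all $\beta\in\mathcal G_{M_t}$, all $s\in[-1,1]$ and all
$$\theta\in\Big\{1,\ \ \tfrac13\min(K\beta w/w',\,3),\ \ (1-p)(f-p),\ \ p(f-p)\Big\}.\tag{9}$$
Here $w,w'$ range over fits at level $t$, $p$ over prediction functions of Algorithm 1 at that level, and $f$ over $\mathcal F$. Take $n=\max_{t\le T}n_t$.

For $i=(k,y)\in[K]\times\{0,1\}$, let $\mu_i$ be the population measure fitted by $w_i$. Put $\nu_i=\mu_i/K$, so that $Q=\sum_i\nu_i$ is the law of $x'$. Define
$$e_t(i)=\inf_{\beta\in\mathcal G_{M_t}}\int\Big(\frac{d\nu_i}{dQ}-\beta\Big)^2dQ,\qquad\Delta_i^2=e_t(i)-e_{t+1}(i)+\frac1T.$$
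Averaging over $t$ gives $\mathbb E\Delta_i^2\le2/T$. Choose $\beta_i$ within $1/T$ of the infimum. Comparing it with $\operatorname{clip}(\beta_i+s\theta)$, for $s=\int\theta\,d\nu_i-\int\theta\beta_i\,dQ$, shows that
$$\Big|\int\theta\,d\nu_i-\int\theta\beta_i\,dQ\Big|\le\Delta_i\tag{10}$$
for every $\theta$ in (9) with $\beta=\beta_i$.

For the analysis only, compute a fit $w_0$ for $Q$ from a fresh sample. All $2K+1$ fits are valid except with probability $(2K+1)\eta$. Assume they are, and put $R_i=w_i/(Kw_0)$. Proposition 4.1, applied in both directions, gives
$$\int R_i\,dQ\le|\nu_i|+12\eta,\qquad\int\frac{\beta_i}{R_i}\,d\nu_i\le\int\beta_i\,dQ+12\eta.$$
Combining these with (10) for the first two functions in (9),
$$\int\Big[R_i+\beta_i\min(\beta_i/R_i,3)-2\beta_i\Big]dQ\le24\eta+4\Delta_i.$$
The integrand is at least $(R_i-\beta_i)^2/(R_i+\beta_i)$, and $\int(R_i+\beta_i)\,dQ\le4$. By Cauchy–Schwarz,
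$$\int|R_i-\beta_i|\,dQ\le2\sqrt{24\eta+4\Delta_i}.\tag{11}$$

Let $p$ be the prediction function and $f\in\mathcal F$. Averaging over the test pair,
$$\mathbb E[(y'-p)(f-p)]=\sum_k\Big[\int(1-p)(f-p)\,d\nu_{k,1}-\int p(f-p)\,d\nu_{k,0}\Big].$$
Replacing each $d\nu_i$ by $R_i\,dQ$ makes the right side zero, because $(1-p)\sum_kR_{k,1}=p\sum_kR_{k,0}$. By (10) and (11), the left side is therefore at most $\sum_i\big(\Delta_i+2\sqrt{24\eta+4\Delta_i}\big)$. By linearity, this bound extends to $f\in\operatorname{conv}\mathcal F$.

Finally, $(y'-p)^2-(y'-f)^2\le2(y'-p)(f-p)$. The excess risk is thus at most $CK(\sqrt\eta+T^{-1/4})$, which can be made at most $\varepsilon$.

**(c) implies (a).** Suppose $\mathcal F$ is not online learnable, and take $a$ from Lemma A.1. Fix any $n$, $B$ and mechanism. We show that its worst-case excess risk exceeds $10^{-5}a^2$. We use the points of the lemma, with label $v$ for agent 1 and label $u$ for agent 2.

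*The board determines three candidate predictions.* Fix a small $\gamma>0$ and put $H=\lceil\gamma^{-2}\rceil$. Let each agent append to the board its opinion rounded to accuracy $\gamma$, and the residue of $\lfloor\gamma^{-1}\log w_k\rfloor$ modulo $2H+1$. The extended board has a fixed length $B'$.

If the two integers differ by at most $H$, their residues determine $\log(w_1/w_2)$ to within $\gamma$. Otherwise one agent's share of the weight is at most $e^{-1/\gamma}\le\gamma$. In either case, $p^*$ is within $2\gamma$ of one of three numbers determined by the extended board.

*The board depends essentially on two counts.* We may assume that each agent first shuffles its sample. When all $2n+1$ points are distinct, their *pattern* is the word recording, from left to right, whether each belongs to agent 1, belongs to agent 2, or is the test point.

Color each $(2n+1)$-subset of $[N]$ by the probabilities of all boards under all patterns, rounded to accuracy $\eta$. For any $N'$ and sufficiently large $N$, Ramsey's theorem gives $N'$ points on which each probability is within $\eta$ of a number $P(\tau\mid\text{pattern})$.

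Consider two patterns that differ by swapping adjacent points of the two agents. Fix the other points so as to leave $s=N'-2n+1$ consecutive free positions for this pair. If the pair occupies positions $i\ne j$, the rectangle property writes the probability of board $\tau$ as $\mathbb E[a_ib_j]$, where $a_i,b_j\in\{0,1\}$ depend on the seed. Hilbert's inequality (Montgomery and Vaughan, 1974) states that
$$\Big|\sum_{i\ne j}\frac{a_ib_j}{i-j}\Big|\le\pi\Big(\sum_ia_i^2\Big)^{1/2}\Big(\sum_jb_j^2\Big)^{1/2}\le\pi s.$$
Since $\sum_{i>j}1/(i-j)\ge s(\log s-1)$, the two values of $P(\tau\mid\text{pattern})$ differ by at most $2\eta+\pi/(\log s-1)$.

Let $r_k$ count agent $k$'s points to the left of $x'$. Patterns with the same $(r_1,r_2)$ are connected by at most $n^2$ such swaps. Take $\eta\le\gamma$ small and $N'$ large, in terms of $n$, $B'$ and $\gamma$. The law of the board is then within $\gamma$ in total variation of a law depending only on $(r_1,r_2)$.

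*Two counts are not enough.* Take $N'$ divisible by three and divide the points into three equal consecutive groups. Draw independent uniform variables
$$s_1\in[0,\tfrac1{10}],\qquad s_2\in[\tfrac45,\tfrac9{10}],\qquad\theta\in[\tfrac14,\tfrac34].$$
Agent $k$ puts mass $s_k$ on the first group. Agents 1 and 2 put masses $\theta/20$ and $(1-\theta)/20$ on the middle group, and their remaining mass on the last. Each is uniform within groups.

Agent 1's share of the mass in the three groups is at most $1/4$, equal to $\theta$, and at least $3/4$, respectively. So the regression function moves monotonically from $u$ toward $v$, and is within $\eta$ of a convex combination of $f_0,\dots,f_N$. The excess risk is therefore at least the mean squared distance from $p^*$ to the regression function, minus $\eta^2$.

Generate the points by rounding draws from the corresponding piecewise uniform distributions on $[0,3]$, with distribution functions $F_1,F_2$. Two points collide with probability at most $3(2n+1)^2/N'$, which we may assume is below $\gamma$. Before rounding, the counts are conditionally independent, with $r_k\sim\mathrm{Bin}(n,F_k(x'))$.

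The test point lies in the middle group with probability $1/40$. Given this event, $\theta$ and the position of $x'$, the pair $(F_1(x'),F_2(x'))$ is uniform on a square of side $1/10$. That square always contains
$$[\tfrac1{20},\tfrac1{10}]\times[\tfrac{17}{20},\tfrac9{10}].$$
Let $E$ be the event that $x'$ is in the middle group and the pair lies in this smaller square. Then $\Pr(E)=1/160$. Given $E$, the variable $\theta$ is still uniform and is independent of $(r_1,r_2)$.

On $E$ the regression function equals $u+(v-u)\theta$, which is uniform on an interval of length at least $a/2$. Its mean squared distance from the nearest of three numbers independent of it is at least $(a/2)^2/108$. The average excess risk is thus at least
$$\frac1{160}\cdot\frac{a^2}{432}-C\gamma>10^{-5}a^2$$
for small $\gamma$. This bound does not depend on $n$ or $B$, so (c) fails. ∎
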